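# On the Flow Matching Score Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine sharp inequalities for the score gap of flow matching. The score gap $S$ is the factor that turns the $L_2$ loss $\epsilon^2$ into the Kullback-Leibler (KL) bound $\mathrm{KL}\le\epsilon\sqrt S$ of Su, Hu, Pi and Liu. We study it when the model velocity is itself the flow matching velocity of some distribution. For the standard Gaussian model and any data with finite second moment, in any dimension, we prove
$$S\ \ge\ \frac\pi4\,W_2^2+\frac\pi2\,\mathbb E\operatorname{tr}\big(A+A^{-1}-2I_d\big),$$
where $A$ is the Jacobian of the optimal transport map from noise to data. When $S$ is finite, equality holds exactly for Gaussian data. This gives a sharp regularity estimate for optimal transport that covers data of infinite Fisher information. Integrating it recovers the recently found optimal constant $\pi/2$ for the integrated minimum mean-square error. We also find the exact range of $(\epsilon^2,\mathrm{KL},S)$ for strongly log-concave models. The best constant in the KL bound is $\sqrt3/2$ for log-concave models and $1$ in general.

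**Keywords:** Flow Matching, Score Gap, KL Divergence, Brenier Map, Heat Flow, Sharp Constants

## 1 Introduction

We show that the score gap of flow matching controls the Jacobian of the optimal transport map, with a sharp and dimension-free constant. We also determine how far the KL bound built on the score gap can be improved.

Flow matching [1, 2] learns a velocity $v$ by regression on the velocity $u$ of a path $p_t$ from noise to data. Let $q_t$ be the path that $v$ generates. Su, Hu, Pi and Liu [3, Theorem 3.1] prove
$$\mathrm{KL}(p_1\|q_1)\le\epsilon\sqrt S,\qquad S:=\int_0^1\mathbb E_{p_t}\|\nabla\log p_t-\nabla\log q_t\|^2\,dt. \tag{1.1}$$
They call $S$ the score gap. They bound it by regularity constants, and they measure it in experiments with Gaussian paths and linear velocities.

In that analysis $S$ is only a prefactor. We ask about the quantity itself: *what does the score gap measure, and which sharp inequalities does it satisfy?* The question has an intrinsic meaning when $v$ is the flow matching velocity of its own output $q_1$. We call such a model *exact*. For exact models, $\epsilon^2$ and $S$ depend only on the pair $(p_1,q_1)$.

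A Gaussian computation suggests an answer. If $p_1=N(m,s^2)$ and $q_1=N(0,1)$, then
$$\epsilon^2=\frac\pi4W_2^2,\qquad S=\frac\pi4W_2^2+\frac\pi2\Big(s+\frac1s-2\Big),$$
and $s$ is the slope of the optimal transport map. The first identity is the extremal case of a recent theorem on Gaussian channels [4]. We prove that the second is also the extremal case of a general inequality, and that this inequality implies the first one.

**Contributions.** We make two contributions.

- **The Score Gap Controls Optimal Transport.** For all data, the Fisher information averaged along the path is at least $\frac\pi2\mathbb E\operatorname{tr}A^{-1}$ (Theorem 4.1). This gives the bound in the abstract (Theorem 4.2). The proof follows the spectrum of the Brenier Hessian along the heat flow. That evolution is nonlocal when $d\ge2$, and we control the nonlocal term by a weighted Hodge estimate.
- **Sharp KL Bounds.** We find the best constant in (1.1) for exact models, with and without log-concavity. For strongly log-concave models we find all constraints on $(\epsilon^2,\mathrm{KL},S)$ (Theorem 3.1).

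**Organization.** Section 2 fixes the setting. Section 3 treats the KL bound, and Section 4 treats optimal transport. Section 5 gives examples, and Section 6 concludes. Related work is in Appendix A, and the proofs are in Appendix B.

**Notation.** We write $\gamma=N(0,I_d)$, $Z\sim\gamma$ and $p^\sigma=p_1*N(0,\sigma^2I_d)$. The law $q^\sigma$ is defined likewise. The Fisher information is $J(p)=\mathbb E_p\|\nabla\log p\|^2$, and $h(p)$ is the differential entropy. Tensors carry the Euclidean norm. We write $F[x,y]$ and $F[x,y,z]$ for divided differences of a function $F$. All distributions have finite second moment.

## 2 Preliminaries

**Flow Matching.** Let $X_0\sim\gamma$ and $X_1\sim p_1$ be independent, and let $p_t$ be the law of $X_t=tX_1+(1-t)X_0$. The marginal velocity is $u(x,t)=\mathbb E[X_1-X_0\mid X_t=x]$. An exact model consists of the velocity $v$ and path $q_t$ obtained in the same way from a distribution $q_1$. Its loss is
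$$\epsilon^2=\int_0^1\mathbb E_{p_t}\|u-v\|^2\,dt.$$
The *Gaussian model* is the case $q_1=\gamma$, in which $v$ is linear. We use the noise level $\sigma=(1-t)/t$, so that $X_t/t\sim p^\sigma$.

**Optimal Transport.** Let $\nabla\varphi$ be the Brenier map from $\gamma$ to $p_1$, and let $A$ be the almost everywhere (Alexandrov) Hessian of $\varphi$. We set $\operatorname{tr}A^{-1}=\infty$ where $A$ is singular. Expectations of functions of $A$ are taken under $\gamma$.

For $p^\sigma$ we write $T_\sigma=\nabla\varphi_\sigma$ and $A_\sigma=\nabla^2\varphi_\sigma$, and we let $V_\sigma$ be the Legendre transform of $\varphi_\sigma$. We use three standard facts.

- **(T1)** The Brenier map between smooth positive densities on $\mathbb R^d$ is a smooth diffeomorphism [5].
- **(T2)** If $-\nabla^2\log p\preceq\sigma^{-2}I_d$, then the Brenier map from $p$ to $\gamma$ is $\sigma^{-1}$-Lipschitz [6, 7]. This applies to $p^\sigma$, so $A_\sigma\succeq\sigma I_d$.
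- **(T3)** If the targets converge in $W_2$, then the Brenier maps from $\gamma$ converge in $L^2(\gamma)$ [8, Corollary 5.23].

## 3 Sharp KL Bounds for Exact Models

In this section we find the best form of (1.1). The starting point is that its three quantities are moments of a single measure. Define
$$D(\sigma)=\mathrm{KL}(p^\sigma\|q^\sigma),\qquad I(\sigma)=\mathbb E_{p^\sigma}\|\nabla\log p^\sigma-\nabla\log q^\sigma\|^2.$$
The next lemma restates the relative de Bruijn identity [9].

**Lemma 3.1 (Three Moments).** For an exact model,
$$S=\int_0^\infty I\,d\sigma,\qquad \mathrm{KL}(p_1\|q_1)=\int_0^\infty\sigma I\,d\sigma,\qquad \epsilon^2=\int_0^\infty\sigma^2I\,d\sigma=\int_0^\infty D\,d\sigma.$$

*Proof.* See Appendix B.1. ∎

Thus (1.1) is nearly tight when the score error is concentrated at one noise level. Log-concavity rules this out, by the following result.

**Lemma 3.2 (Contraction of Fisher Information; Wibisono [10]).** If $q_1$ is $\alpha$-strongly log-concave with $\alpha\ge0$, then $(1+\alpha\sigma^2)^2I(\sigma)$ is nonincreasing in $\sigma$.

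**Theorem 3.1 (Sharp KL Bounds).** Consider exact models with $0<S<\infty$, and write $\mathrm{KL}=\mathrm{KL}(p_1\|q_1)$.

1. The constant $1$ in $\mathrm{KL}\le\epsilon\sqrt S$ cannot be lowered.
2. If $q_1$ is log-concave, then $\mathrm{KL}\le\frac{\sqrt3}2\epsilon\sqrt S$. This constant is optimal, even for $q_1=N(0,1)$.
3. If $q_1$ is $1$-strongly log-concave, then $\epsilon^2\le S$ and
$$\frac2\pi\epsilon^2\le\mathrm{KL}\le(S+\epsilon^2)\frac{\sin^2\beta}{2\beta},\qquad\text{where}\quad\frac{\sin2\beta}{2\beta}=\frac{S-\epsilon^2}{S+\epsilon^2},\quad\beta\in(0,\tfrac\pi2]. \tag{3.1}$$
For the Gaussian model, the triples $(\epsilon^2,\mathrm{KL},S)$ attained over all data and all dimensions are dense in this region.

*Proof.* See Appendix B.2. ∎

For an $\alpha$-strongly log-concave model with $\alpha>0$, part 3 holds with $\sqrt\alpha\,\epsilon^2$ and $S/\sqrt\alpha$ in place of $\epsilon^2$ and $S$, by scaling.

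## 4 The Score Gap and Optimal Transport

In this section we prove the main result. Define the *path Fisher information* of the data by
$$\mathcal J(p_1):=\int_0^1\mathbb E_{p_t}\|\nabla\log p_t\|^2\,dt=\int_0^\infty J(p^\sigma)\,d\sigma.$$
For the Gaussian model, $S$ equals $\mathcal J(p_1)$ plus an explicit second moment term. So it suffices to bound $\mathcal J$ from below.

Gaussian data indicate the right test function. There an eigenvalue $a$ of $A_\sigma$ evolves by $da/d\sigma=\sigma/a$, and it contributes $a^{-2}$ to $J(p^\sigma)$. Its total contribution beyond level $\sigma$ is
$$\psi(a,\sigma):=\int_0^\infty\frac{d\tau}{a\cosh\tau+\sigma}.$$
Indeed, the derivative of $\sinh\tau/(a\cosh\tau+\sigma)$ in $\tau$ is $(a+\sigma\cosh\tau)/(a\cosh\tau+\sigma)^2$. This gives
$$\psi_\sigma+\frac\sigma a\,\psi_a=-\frac1{a^2},\qquad\text{and also}\qquad\psi(a,0)=\frac\pi{2a}. \tag{4.1}$$
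We measure the departure from the Gaussian case by
$$\mathcal R(\sigma):=\sigma^2\,\mathbb E_{p^\sigma}\|\nabla^3V_\sigma\|^2.$$

**Lemma 4.1 (Brenier Hessians along the Heat Flow).** If $p_1$ has compact support, then for every $\sigma>0$,
$$\mathbb E\operatorname{tr}\psi(A_\sigma,\sigma)+\frac1{105}\int_\sigma^\infty\mathcal R(\tau)\,d\tau\le\int_\sigma^\infty J(p^\tau)\,d\tau.$$

*Proof.* See Appendix B.3. ∎

Removing the support condition and letting $\sigma\to0$ gives the main estimate.

**Theorem 4.1 (Path Fisher Information Controls the Brenier Map).** For every $d$ and every $p_1$,
$$\frac\pi2\,\mathbb E\operatorname{tr}A^{-1}+\frac1{105}\int_0^\infty\mathcal R(\sigma)\,d\sigma\le\mathcal J(p_1). \tag{4.2}$$
If $\mathcal J(p_1)<\infty$, then $\frac\pi2\mathbb E\operatorname{tr}A^{-1}=\mathcal J(p_1)$ if and only if $p_1$ is Gaussian.

*Proof.* See Appendix B.4. ∎

When $p_1$ has a density, $\mathbb E\operatorname{tr}A^{-1}$ is the mean trace norm, under $p_1$, of the Jacobian of the optimal map from data to noise. Kolesnikov's Sobolev estimate [11] bounds it by $\sqrt{dJ(p_1)}$. Theorem 4.1 improves this bound, because the Blachman-Stam inequality gives $\mathcal J\le\frac\pi2\sqrt{dJ}$. Moreover, $\mathcal J$ can be finite when $J$ is infinite (Section 5).

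**Theorem 4.2 (Sharp Transport Bound for the Score Gap).** For the Gaussian model and every $p_1$,
$$S\ge\frac\pi4W_2^2(p_1,\gamma)+\frac\pi2\,\mathbb E\operatorname{tr}(A+A^{-1}-2I_d).$$
If $S<\infty$, equality holds if and only if $p_1$ is Gaussian.

*Proof.* See Appendix B.5. ∎

The corresponding bound for the KL divergence is $\mathrm{KL}\ge\frac12W_2^2+\mathbb E\operatorname{tr}(A-I_d-\log A)$ [12]. It penalizes a small eigenvalue of $A$ only through its logarithm. The score gap penalizes it through its reciprocal.

We record two consequences. The first does not mention flow matching.

**Corollary 4.1 (Gaussian Mixtures).** If $p_1=\int N(m,\Sigma)\,\nu(dm,d\Sigma)$ with $\Sigma\succ0$, then $\mathbb E\operatorname{tr}A^{-1}\le\int\operatorname{tr}\Sigma^{-1/2}\,d\nu$.

For the second, define
$$\mathcal M(p_1)=\int_0^\infty\mathbb E\|X_1-\mathbb E[X_1\mid rX_1+X_0]\|^2\,dr,\qquad\mathcal G(p_1)=\mathbb E\langle Z,\nabla\varphi(Z)\rangle.$$
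The substitution $r=t/(1-t)$ shows that the integrated minimum mean-square error $\mathcal M$ is the minimum of the conditional flow matching loss. The quantity $\mathcal G$ is the largest correlation between $p_1$ and $\gamma$ over all couplings.

**Corollary 4.2 (A Monotone Deficit).** The function $\sigma\mapsto\frac\pi2\mathcal G(p^\sigma)-\mathcal M(p^\sigma)$ is nonincreasing on $[0,\infty)$ and tends to zero. It is strictly decreasing unless $p_1$ is Gaussian. Its value at $\sigma=0$ is $\epsilon^2-\frac\pi4W_2^2(p_1,\gamma)$, where $\epsilon^2$ is the loss of the Gaussian model.

*Proof of the corollaries.* See Appendix B.5. ∎

In particular $\mathcal M\le\frac\pi2\mathcal G$. This sharp comparison is due to [4], and we do not claim it as new. Theorem 4.1 is a differential inequality that lies behind it.

## 5 Closed-Form Examples

**Gaussian Data.** Take $q_1=N(0,1)$. The table compares (1.1) with (3.1), using the formulas of Section 1. Theorem 4.2 is an equality in every row.

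| $p_1$ | $\epsilon^2$ | $S$ | KL | Bound (3.1) | Bound (1.1) |
|---|---|---|---|---|---|
| $N(1,1)$ | 0.785 | 0.785 | 0.500 | 0.500 | 0.785 |
| $N(0,4)$ | 0.785 | 1.571 | 0.807 | 0.853 | 1.111 |
| $N(0,1/4)$ | 0.196 | 0.982 | 0.318 | 0.364 | 0.439 |

**Data with Infinite Fisher Information.** Let $p_1=\sum_{j\ge0}w_jN(0,s_j^2)$, with $s_j=2^{-j}$ and $w_j\propto s_j^{5/4}$. This density is bounded. The term with $s_j\approx x$ gives $-p_1'(x)\ge cx^{-3/4}$ on $(0,1)$, so $J(p_1)=\infty$. However, convexity of $J$ gives $\mathcal J(p_1)\le\frac\pi2\sum_jw_j/s_j<\infty$. So Theorem 4.1 gives a finite bound where the Fisher information estimate gives none.

## 6 Discussion and Conclusion

For exact models the score gap is a divergence in its own right. Against the Gaussian model it bounds the optimal transport cost and the distortion of the optimal map, and Gaussian data are the only extremizers. Together with the loss, it confines the KL divergence to an explicit region that cannot be made smaller.

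The results have three limits. They concern the linear schedule and exact models, so Theorem 3.1 does not improve (1.1) for an arbitrary trained network. Theorem 4.2 is proved only for the Gaussian model, although Theorem 4.1 involves no model at all. Finally, the remainder constant $1/105$ is not optimized.

## Impact Statement

This is a mathematical study, and we see no direct risk of harm from it.

# Appendix

## A Related Work

**KL Bounds for Flow Matching.** The bound (1.1) of [3] rests on an evolution identity of Albergo, Boffi and Vanden-Eijnden [13]. Sharp exponents for the transfer from loss to KL under Hölder continuous divergence appear in [14]. For exact models, the link between weighted losses and KL divergences follows from [9] and is used in [15, 16]. We have not found the score gap studied as a divergence, nor the sharp constants of Theorem 3.1. The sign-change argument in our proof is the cut criterion of Karlin and Novikoff. Our extremal examples adapt the rare Gaussian mode of [17] and Derrida's random energy model.

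**Integrated Estimation Error.** Zadik [18] compares $\mathcal M$ with the Gaussian width and uses the comparison to prove the majorizing measure theorem. The optimal constants between $\mathcal M$ and $\mathcal G$ are found in [4], which is the closest work to Section 4. Our estimate concerns the derivatives of these two quantities along the heat flow.

**Regularity of Optimal Transport.** Caffarelli's theorem [6] gives pointwise Hessian bounds under curvature assumptions. Kolesnikov [11] proves $\mathbb E\operatorname{tr}A^{-2}\le J$, and the identity (B.4) below is his. Our Lemma B.2 is a real version of the $L^2$ method of Hörmander and Andreotti-Vesentini [19, 20], applied to the Hessian metric $A$.

## B Proofs of the Main Results

### B.1 Proof of Lemma 3.1

We have $\nabla\log p_t(x)=t^{-1}\nabla\log p^\sigma(x/t)$ and $|dt|=t^2|d\sigma|$. This gives the formula for $S$, and also the two expressions for $\mathcal J$. Tweedie's formula gives $u=x/t+\sigma\nabla\log p_t$, and likewise for $v$. Hence $\epsilon^2=\int\sigma^2I$.

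The identity of [9] states that $D(\sigma)=\int_\sigma^\infty\tau I(\tau)\,d\tau$ for $\sigma\ge0$. The remaining claims follow by taking $\sigma=0$ and by Tonelli's theorem. ∎

### B.2 Proof of Theorem 3.1

Since $S<\infty$ and $D(\sigma)\le W_2^2(p_1,q_1)/(2\sigma^2)$, all three quantities are finite.

**The inequalities.** Let $\alpha\in\{0,1\}$ and $w=(1+\alpha\sigma^2)^{-2}$. By Lemma 3.2, $I=fw$ with $f$ nonincreasing. Such an $f$ is a mixture of indicators $\mathbf 1_{(0,\sigma_0)}$ with $\sigma_0\in(0,\infty]$.

For one indicator, the ratios $\epsilon^2/S$ and $\epsilon^2/\mathrm{KL}$ increase strictly with $\sigma_0$. If $\alpha=1$, their limits are $1$ and $\pi/2$. This proves $\epsilon^2\le S$ and the lower bound in (3.1). It also shows that $\epsilon^2=S$ forces $f$ to be constant, and then (3.1) is an equality.

In all other cases, choose $f_0=c\mathbf 1_{(0,\sigma_0)}$ with $\sigma_0<\infty$ and with the same $S$ and $\epsilon^2$ as $f$. Let $\mathrm{KL}_0$ be its first moment. For some $\sigma_1\le\sigma_0$, the function $f-f_0$ is nonpositive on $(\sigma_1,\sigma_0)$ and nonnegative elsewhere. Therefore
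$$0\le\int(f-f_0)(\sigma-\sigma_1)(\sigma-\sigma_0)\,w\,d\sigma=-(\sigma_0+\sigma_1)(\mathrm{KL}-\mathrm{KL}_0).$$
For $\alpha=0$, the triple $(\epsilon^2,\mathrm{KL}_0,S)$ is $c(\sigma_0^3/3,\sigma_0^2/2,\sigma_0)$, which gives part 2. For $\alpha=1$ and $\sigma_0=\tan\beta$, it is
$$\frac c2\big(\beta-\sin\beta\cos\beta,\ \sin^2\beta,\ \beta+\sin\beta\cos\beta\big), \tag{B.1}$$
which gives the upper bound in (3.1).

**Sharpness in parts 2 and 3.** Fix $\beta\in(0,\pi/2)$. Let $q_1=N(0,1)$ and $p_1=(1-a)N(0,1)+aN(R,1)$, where $a=\exp(-R^2\cos^2\beta/2)$. Put $r=R/\sqrt{1+\sigma^2}$.

The value $D(\sigma)$ is $ar^2/2$ minus the mutual information between the mixture label and the observation. So $D(\sigma)\ge a(r^2/2+\log a-1)$. Conversely, Jensen's inequality shows that the first component contributes at most $0$ to $D(\sigma)$. Hence
$$D(\sigma)\le a\,\mathbb E\log(1+ae^{rZ+r^2/2})\le a\big[(r^2/2+\log a)_++R+\log2\big].$$
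As $R\to\infty$, it follows that
$$\frac{D(\sigma)}{aR^2}\to\frac12\Big(\frac1{1+\sigma^2}-\cos^2\beta\Big)_+=\int_\sigma^\infty\tau w(\tau)\mathbf 1_{\tau<\tan\beta}\,d\tau.$$
Convexity of relative Fisher information gives $0\le f/(aR^2)\le1$. Thus $f/(aR^2)\to\mathbf 1_{(0,\tan\beta)}$ weak-$*$ in $L^\infty$. Since $w$, $\sigma w$ and $\sigma^2w$ are integrable, the triple divided by $aR^2$ tends to (B.1) with $c=1$. Letting $\beta\to0$ proves sharpness in part 2.

The triple is additive under products, and $aR^2\to0$. So the closure of the attained triples is a convex cone containing (B.1). In the coordinates $(\epsilon^2/S,\mathrm{KL}/S)$, the curve (B.1) joins $(0,0)$ to $(1,2/\pi)$. The region (3.1) lies between this curve and its chord, so it is contained in the cone.

**Sharpness in part 1.** Let $p_1=\delta_0$ and $q_1=\frac12\delta_0+\frac1{2d}\sum_{i}\delta_{Re_i}$, with $R^2=2\log d$ and $d\ge2$. Then $\mathrm{KL}=\log2$ and
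$$D(\sigma)=\log2-\mathbb E\log(1+L),\qquad L=\frac1d\sum_ie^{RZ_i/\sigma-R^2/(2\sigma^2)}.$$
For $0<s<1$, subadditivity gives $\mathbb EL^s\le d^{(1-s)(1-s/\sigma^2)}$. For $1<s\le2$, the von Bahr-Esseen inequality gives $\mathbb E|L-1|^s\le Cd^{(s-1)(s/\sigma^2-1)}$. Hence, as $d\to\infty$, $D(\sigma)\to\log2$ for $\sigma<1$ and $D(\sigma)\to0$ for $\sigma>1$.

We have $0\le D\le\log 2$ everywhere, and $D\le\frac12\operatorname{Var}L\le2/\sigma^2$ for $\sigma\ge2$. For $\sigma\le\frac12$ we have $\log2-D\le2\mathbb E\sqrt L\le2^{3/2-1/(4\sigma^2)}$. By dominated convergence, $\epsilon^2=\int D$ and $S=\int(\log2-D)\sigma^{-2}$ both tend to $\log2$. ∎

### B.3 Proof of Lemma 4.1

Let $p_1$ be supported in the ball of radius $R$. Constants $C$ may depend on $d$ and $R$, and locally uniformly on $\sigma$. We drop the subscript $\sigma$ from $T$, $A$, $\varphi$ and $V$.

At each point we use an orthonormal eigenbasis of $A$. We write $a_i$ for the eigenvalues and set
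$$b_i=1/a_i,\qquad B_{ikl}=\partial_{ikl}\varphi,\qquad m_{ikl}=b_ib_kb_lB_{ikl}^2.$$
Both $B$ and $m$ are symmetric in their indices. For a smooth scalar function $F$, the Daleckii-Krein formula reads $\partial_lF(A)_{ik}=F[a_i,a_k]B_{ikl}$.

For a vector field $X$, let $\delta X=\langle z,X\rangle-\operatorname{div}X$. This is the adjoint of $\nabla$ in $L^2(\gamma)$, and it acts on matrix fields row by row. From $\partial_j\delta Y=Y_j+\delta(\partial_jY)$ we get
$$\delta X\,\delta Y-\langle X,Y\rangle-\operatorname{tr}(\nabla X\nabla Y)=\delta\big(X\delta Y+(X\cdot\nabla)Y\big). \tag{B.2}$$
Let $\mathcal W$ be the class of smooth fields $P$ with $\mathbb E\,e^{c|z|}(|P|^2+|\nabla P|^2)<\infty$ for every $c$.

**Lemma B.1 (A Priori Bounds).**

1. We have $|T(z)-\sigma z|\le R$ and $\sigma I_d\preceq A\preceq e^{C(1+|z|)}I_d$. Both $T$ and $A$ are continuous in $\sigma$, locally uniformly in $z$.
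2. The field $U:=\delta(A^{-1})$ equals $-(\nabla\log p^\sigma)(T)$.
3. If $F$ is smooth with bounded derivative on $[\sigma,\infty)$, then $F(A)\in\mathcal W$ and
$$\mathbb E\langle\delta F(A),U\rangle=\mathbb E\operatorname{tr}\big(F(A)A^{-1}\big)-\mathbb E\sum_{ikl}F[a_i,a_k]\,b_ib_lB_{ikl}^2. \tag{B.3}$$

*Proof.* (1) By (T2), $\varphi-\sigma|z|^2/2$ is convex. Suppose its derivative in a unit direction $e$ exceeds $R+\eta$ at some point, with $\eta>0$. It then does so on a small ball, and by convexity on the half-tube swept out by that ball in the direction $e$. For large $r$ this gives
$$\mathbb P(\langle T,e\rangle>\sigma r+R+\eta)\ge c\,\mathbb P(Z_1>r)$$
with $c>0$. But $T(Z)\sim p^\sigma$, so the left side is at most $\mathbb P(Z_1>r+\eta/\sigma)$. This is a contradiction, so $|T-\sigma z|\le R$.

Next, $p^\sigma(y)\ge(2\pi\sigma^2)^{-d/2}e^{-(|y|+R)^2/(2\sigma^2)}$. The equation $\det A=\gamma(z)/p^\sigma(T)$ then gives
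$$\det(A/\sigma)\le e^{2R|z|/\sigma+2R^2/\sigma^2}.$$
All eigenvalues of $A/\sigma$ are at least $1$, so the upper bound on $A$ follows. The equation is therefore locally uniformly elliptic. The Evans-Krylov and Schauder estimates give local $C^3$ bounds on $\varphi-\varphi(0)$, locally uniformly in $\sigma$. With (T3), this proves continuity.

(2) For $f\in C_c^\infty$, integration by parts gives $\mathbb E[f(T)U]=\mathbb E[(\nabla f)(T)]=-\mathbb E[f(T)(\nabla\log p^\sigma)(T)]$. This proves the claim. In particular $|U|\le C(1+|z|)$.

(3) Apply (B.2) with $X=Y=X_i$, the $i$-th row of $A^{-1}$, and sum over $i$. Put
$$\mathfrak d:=\sum_i\operatorname{tr}(\nabla X_i\nabla X_i)=\sum_{ikl}m_{ikl}b_i.$$
The $k$-th component of $\sum_i(X_i\cdot\nabla)X_i$ is $-\sum_ib_i^2b_kB_{iik}$. So the squared norm of this vector is at most $d\sigma^{-2}\mathfrak d$. Test the summed identity against $\zeta^2$ with $\zeta\in C_c^\infty$, and absorb this term by Young's inequality. We obtain
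$$\mathbb E\,\zeta^2\mathfrak d\le C\,\mathbb E(\zeta^2+|\nabla\zeta|^2)(1+|U|^2).$$
Taking cutoffs of $e^{c\sqrt{1+|z|^2}}$ shows that $\mathbb E\,e^{c|z|}\mathfrak d<\infty$ for all $c$. Since $|\nabla A|^2\le\|A\|^4\mathfrak d$, we get $A\in\mathcal W$, and hence $F(A)\in\mathcal W$. Finally, integrate (B.2) for the rows of $F(A)$ and $A^{-1}$. Its right side has mean zero, and (B.3) follows. ∎

Taking $F(a)=1/a$ in (B.3) gives
$$J(p^\sigma)=\mathbb E\operatorname{tr}A^{-2}+\mathcal D,\qquad\mathcal D:=\mathbb E\sum m_{ikl}b_i. \tag{B.4}$$
The entries of $\nabla^3V(T)$ are $-b_ib_kb_lB_{ikl}$, and $b_k,b_l\le1/\sigma$. Hence $\mathcal D\ge\mathcal R(\sigma)$.

Let $\mathcal H$ be the Hilbert space of vector fields with $\|\xi\|_A^2:=\mathbb E\langle\xi,A\xi\rangle<\infty$. Call $\xi\in\mathcal H$ *solenoidal* if $\mathbb E\langle\xi,\nabla f\rangle=0$ for all $f\in C_c^\infty$. For such $\xi$,
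$$\mathbb E\langle\xi,\nabla\chi\rangle=0\quad\text{whenever }\chi\in H^1_{\rm loc}\text{ and }\mathbb E\langle\nabla\chi,A^{-1}\nabla\chi\rangle<\infty. \tag{B.5}$$
To see this, truncate the values of $\chi$, multiply by a slowly varying cutoff, and mollify. The cutoff error vanishes because $A^{-1}$ is bounded.

The next lemma holds because $A$ is a Hessian. No derivative of the weight $A$ enters the bound.

**Lemma B.2 (Weighted Hodge Estimate).** Let $P\in\mathcal W$ be a symmetric matrix field, and let $\xi$ be solenoidal. Then
$$|\mathbb E\langle\delta P,\xi\rangle|^2\le\|\xi\|_A^2\,\mathbb EQ(P),\qquad Q(P):=\frac12\sum_{ikl}b_ib_la_k(\partial_lP_{ik}-\partial_iP_{lk})^2.$$

*Proof.* We sum over repeated indices in Step 1.

*Step 1: a Bochner identity.* Let $\Omega$ be a smooth, compactly supported, antisymmetric matrix field. Integrate by parts twice. Each derivative of $A$ that appears is contracted with an antisymmetric pair of indices, so it vanishes by the symmetry of $B$. This leaves
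$$\|\delta\Omega\|_A^2=\mathbb E\,A_{ij}\Omega_{ik}\Omega_{jk}+\mathbb E\,A_{ij}\,\partial_l\Omega_{ik}\,\partial_k\Omega_{jl}.$$
Define the tensor $\omega$ with entries $\omega_{ik,l}=\sqrt{a_ia_kb_l}\,\partial_l\Omega_{ik}$ (no sum). The last integrand is $\omega_{ik,l}\,\omega_{il,k}$.

View $\Omega^\flat=A\Omega A$ as a two-form, and measure forms in the Riemannian metric $A$. The derivatives of $A$ also cancel in $d\Omega^\flat$. Its components in an $A$-orthonormal frame are $\omega_{ik,l}+\omega_{kl,i}+\omega_{li,k}$. Hence $|d\Omega^\flat|^2=\frac12|\omega|^2-\omega_{ik,l}\,\omega_{il,k}$. Adding the two identities and dropping a nonnegative term gives
$$\tfrac12\,\mathbb E|\omega|^2\le\|\delta\Omega\|_A^2+\mathbb E|d\Omega^\flat|^2.$$
On the other hand, (B.2) and $P_{ik}\Omega_{ik}=0$ give
$$\mathbb E\langle\delta P,\delta\Omega\rangle=\tfrac12\,\mathbb E(\partial_lP_{ik}-\partial_iP_{lk})\,\partial_k\Omega_{il}.$$
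By the Cauchy-Schwarz inequality,
$$|\mathbb E\langle\delta P,\delta\Omega\rangle|^2\le\mathbb EQ(P)\,\big(\|\delta\Omega\|_A^2+\mathbb E|d\Omega^\flat|^2\big). \tag{B.6}$$

*Step 2: removing $d\Omega^\flat$.* Let $\Omega'^\flat$ be the orthogonal projection of $\Omega^\flat$ onto the closed two-forms, in $L^2(\gamma)$ with the metric $A$. The difference is orthogonal to compactly supported exact forms, so $\delta\Omega'=\delta\Omega$. The system $(d,\delta)$ is elliptic, so $\Omega'$ is smooth.

Choose cutoffs $0\le\zeta_n\uparrow1$ with $\sup|\nabla\zeta_n|\to0$. Since $A^{-1}$ is bounded, $\delta(\zeta_n\Omega')\to\delta\Omega$ in $\mathcal H$ and $d(\zeta_n\Omega'^\flat)\to0$ in $L^2$. Applying (B.6) to $\zeta_n\Omega'$ and passing to the limit proves the lemma for $\xi=\delta\Omega$.

*Step 3: density.* Suppose $\xi'\in\mathcal H$ is orthogonal to every $\delta\Omega$. Then $A\xi'$ is curl-free, so it is a gradient. By (B.5), $\xi'$ is orthogonal to every solenoidal field. Thus every solenoidal field is a limit in $\mathcal H$ of fields $\delta\Omega$. Both sides of the claim are continuous in $\xi\in\mathcal H$. ∎

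We next describe how the Brenier map moves with $\sigma$.

**Lemma B.3 (Velocity of the Brenier Map).** Put $\Delta_h=(T_{\sigma+h}-T_\sigma)/h$. Every sequence $h\downarrow0$ has a subsequence along which $\Delta_h\to\sigma(U+A\xi)$ weakly in $L^2(e^{-C|z|}\gamma)$. Here $\xi$ is solenoidal and $\mathbb E\langle U,\xi\rangle=-\|\xi\|_A^2$.

*Proof.* Let $\Gamma(z,y)=\varphi(z)+V(y)-\langle z,y\rangle$. Among couplings of $\gamma$ and $p^{\sigma+h}$, the Brenier coupling minimizes $\mathbb E\Gamma$. Compare it with the coupling $(\nabla V(Y),Y+hX_0)$, where $Y=X_1+\sigma X_0$. Since $\nabla^2V\preceq\sigma^{-1}I_d$, we get $\mathbb E\Gamma(Z,T_{\sigma+h}(Z))\le dh^2/(2\sigma)$. By Taylor's formula,
$$\mathbb E\int_0^1(1-r)\big\langle\Delta_h,\nabla^2V(T+rh\Delta_h)\Delta_h\big\rangle\,dr\le\frac d{2\sigma}.$$
By Lemma B.1, the Hessian here is at least $e^{-C(1+|z|)}I_d$. So a subsequence converges weakly, and its limit is a gradient $\nabla\chi$. The Hessian converges to $A^{-1}$ locally uniformly. Lower semicontinuity on balls gives $\mathbb E\langle\nabla\chi,A^{-1}\nabla\chi\rangle\le d/\sigma$.

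For $f\in C_c^\infty$, differentiate $\mathbb Ef(T_\sigma)=\mathbb E_{p^\sigma}f$ along the subsequence. The heat equation gives
$$\mathbb E\langle(\nabla f)(T),\nabla\chi\rangle=\sigma\,\mathbb E(\Delta f)(T)=\sigma\,\mathbb E\langle(\nabla f)(T),U\rangle.$$
Now $(\nabla f)(T)=A^{-1}\nabla(f\circ T)$, and $f\circ T$ ranges over $C_c^\infty$. So $\xi=A^{-1}(\nabla\chi/\sigma-U)$ is solenoidal. By (B.5), $\mathbb E\langle U+A\xi,\xi\rangle=0$. ∎

The last ingredient is a scalar estimate. With $c=1/\cosh\tau$, define
$$g(b):=-\psi_a(1/b,1)=\int_0^\infty\frac{cb^2}{(1+cb)^2}\,d\tau,\qquad0\le b\le1.$$

**Lemma B.4.** For $x,y,z\in[0,1]$,
$$\frac2{21}\le g[x,y,z]\le\frac\pi2,\qquad1-g[x,y]\ge\frac1{105}+\frac{26}{147}|x-y|.$$

*Proof.* Differentiating under the integral gives
$$g'=\int\frac{2cb}{(1+cb)^3},\qquad g''=\int\frac{2c(1-2cb)}{(1+cb)^4},\qquad g'''=\int\frac{12c^2(cb-1)}{(1+cb)^5}\le0.$$
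The integrals $\int_0^\infty(1+\cosh\tau)^{-n}d\tau$ equal $1,\frac13,\frac2{15},\frac2{35}$ for $n=1,2,3,4$. They give
$$g(1)=\tfrac23,\qquad g'(1)=\tfrac{14}{15},\qquad g''(1)=\tfrac4{21}.$$
Also $g(0)=g'(0)=0$ and $g''(0)=\pi$. Since $g''$ is nonincreasing, the first claim follows.

Put $r=|x-y|$. As $g'$ is increasing, $g[x,y]\le g[1,1-r]$. As $g'$ is concave, $1-g[1,1-r]$ is convex in $r$. Its tangent lines at $r=0$ and $r=1$ are $\frac1{15}+\frac2{21}r$ and $\frac{2r-1}3$. Averaging them with weights $\frac67$ and $\frac17$ gives the second claim. ∎

**Proof of Lemma 4.1.** Let $\Psi(\sigma)=\mathbb E\operatorname{tr}\psi(A_\sigma,\sigma)$. We show that its lower right Dini derivative satisfies
$$D_+\Psi(\sigma)\ge-J(p^\sigma)+\mathcal D(\sigma)/105. \tag{B.7}$$
Every term is multiplied by $\lambda^{-2}$ when $p_1$ and $\sigma$ are dilated by $\lambda$. So we may assume $\sigma=1$, and then $0<b_i\le1$.

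*Step 1: first variation.* The function $\psi$ is convex in $a$, so its trace is convex on positive matrices. Hence
$$\mathbb E\operatorname{tr}\psi(A_{1+h},1)-\Psi(1)\ge\mathbb E\operatorname{tr}\big(\psi_a(A)(A_{1+h}-A)\big)=h\,\mathbb E\langle\delta\psi_a(A),\Delta_h\rangle.$$
The integration by parts is valid because $\psi_a(A)\in\mathcal W$. For the same reason, the pairing passes to the weak limit of Lemma B.3. Choose a sequence $h$ that realizes $D_+\Psi(1)$. Dominated convergence handles the explicit dependence on $\sigma$, and we obtain
$$D_+\Psi(1)\ge\mathbb E\operatorname{tr}\psi_\sigma(A)+\mathbb E\langle\delta\psi_a(A),U\rangle+\mathbb E\langle\delta\psi_a(A),A\xi\rangle. \tag{B.8}$$

*Step 2: the local terms.* We have $\psi_a[a_i,a_k]=b_ib_k\,g[b_i,b_k]$. By (4.1), (B.3) and (B.4), the first two terms of (B.8) add up to
$$-J(p^1)+\mathbb E\sum m_{ikl}\,b_i\big(1-g[b_i,b_k]\big). \tag{B.9}$$

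*Step 3: the nonlocal term.* Let $e(a)=a\psi_a(a,1)=-a\,g(1/a)$. The product rule gives
$$A\,\delta\psi_a(A)=\delta e(A)+\nabla\operatorname{tr}\psi(A,1).$$
By (B.5), the last term of (B.8) therefore equals $\mathbb E\langle\delta e(A),\xi\rangle$. Put $\eta=\frac56$ and $P=e(A)+\eta A^{-1}$. Lemmas B.3 and B.2 give
$$\mathbb E\langle\delta e(A),\xi\rangle=\mathbb E\langle\delta P,\xi\rangle+\eta\|\xi\|_A^2\ge-\frac{\mathbb EQ(P)}{4\eta}.$$
The second divided difference of $a\mapsto a\,g(1/a)$ at $(a_i,a_k,a_l)$ is $b_ib_kb_l\,g[b_i,b_k,b_l]$. At distinct points it suffices to check this for $g=1,b,b^2$, and the general case follows by continuity. Consequently
$$\partial_lP_{ik}-\partial_iP_{lk}=B_{ikl}\,(a_i-a_l)\,b_ib_kb_l\big(\eta-g[b_i,b_k,b_l]\big),$$
and
$$Q(P)=\frac12\sum m_{ikl}(b_i-b_l)^2\big(\eta-g[b_i,b_k,b_l]\big)^2.$$
Lemma B.4 gives $|\eta-g[b_i,b_k,b_l]|\le\frac34$. Using the symmetry of $m$ and $(b_i-b_k)^2\le(b_i+b_k)|b_i-b_k|$, we find
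$$\frac{Q(P)}{4\eta}\le\frac{27}{320}\sum m_{ikl}(b_i-b_k)^2\le\frac{27}{160}\sum m_{ikl}\,b_i\,|b_i-b_k|. \tag{B.10}$$

*Step 4: conclusion.* Since $\frac{27}{160}<\frac{26}{147}$, Lemma B.4 shows that the sum in (B.9) exceeds (B.10) by at least $\frac1{105}\sum m_{ikl}b_i$. This proves (B.7).

The functions $\Psi$, $J(p^\sigma)$ and $\mathcal D=J-\mathbb E\operatorname{tr}A^{-2}$ are continuous in $\sigma$, by Lemma B.1 and dominated convergence. So (B.7) can be integrated. Since $0\le\Psi(\sigma)\le\pi d/(2\sigma)\to0$ and $\mathcal D\ge\mathcal R$, the lemma follows. ∎

### B.4 Proof of Theorem 4.1

**Step 1: semicontinuity.** Let $F=\psi(\cdot,\sigma_0)$ with $\sigma_0>0$. Let $\varphi_n$ be smooth and convex, with $\nabla\varphi_n\to\nabla\varphi$ in $L^2(\gamma)$. We claim that
$$\mathbb E\operatorname{tr}F(A)\le\liminf_n\mathbb E\operatorname{tr}F(\nabla^2\varphi_n). \tag{B.11}$$
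Fix a ball $K$ and a mollifier $\rho_r$ of radius $r$. Jensen's inequality gives
$$\int_K\operatorname{tr}F(\nabla^2\varphi_n*\rho_r)\,d\gamma\le(1+o_r(1))\,\mathbb E\operatorname{tr}F(\nabla^2\varphi_n),$$
where $o_r(1)$ depends only on $K$ and $r$. As $n\to\infty$, the mollified Hessians converge pointwise to $\nabla^2\varphi*\rho_r$. As $r\to0$, the latter converges to $A$ almost everywhere. Apply Fatou's lemma twice and let $K\uparrow\mathbb R^d$.

**Step 2: removing compact support.** Choose compactly supported laws $p_{1,n}\to p_1$ in $W_2$. For each $\tau>0$, the densities $p_n^\tau$ and their gradients converge locally uniformly.

By the Cauchy-Schwarz inequality, $|\nabla p_n^\tau|^2/p_n^\tau$ is at most the convolution of $p_{1,n}$ with $\tau^{-4}|x|^2$ times the $N(0,\tau^2I_d)$ density. These majorants converge pointwise, and they and their limit all have integral $d/\tau^2$. So $J(p_n^\tau)\to J(p^\tau)$, with the bound $d/\tau^2$. The right side of Lemma 4.1 therefore converges.

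The maps $\nabla V_{n,\tau}$ are $\tau^{-1}$-Lipschitz and push $p_n^\tau$ to $\gamma$. By the Arzelà-Ascoli theorem and uniqueness of the Brenier map, they converge locally uniformly to $\nabla V_\tau$. Weak lower semicontinuity on balls gives $\mathcal R(\tau)\le\liminf_n\mathcal R_n(\tau)$. Together with (T3), (B.11) and Fatou's lemma, this extends Lemma 4.1 to $p_1$.

**Step 3: the limit $\sigma\to0$.** For $\sigma\le\sigma_0$ we have $\psi(\cdot,\sigma)\ge\psi(\cdot,\sigma_0)$. Let $\sigma\to0$ in Lemma 4.1, using (T3) and (B.11). This gives
$$\mathbb E\operatorname{tr}\psi(A,\sigma_0)+\frac1{105}\int_0^\infty\mathcal R\le\mathcal J(p_1).$$
Monotone convergence as $\sigma_0\downarrow0$ and (4.1) yield (4.2).

**Step 4: equality.** If $\frac\pi2\mathbb E\operatorname{tr}A^{-1}=\mathcal J(p_1)<\infty$, then $\mathcal R(\sigma)=0$ for some $\sigma>0$. So $\nabla V_\sigma$ is affine, and $p^\sigma$ is Gaussian. Dividing characteristic functions shows that $p_1$ is Gaussian. Conversely, for $p_1=N(m,\Sigma)$ we have $A=\Sigma^{1/2}$ and
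$$\mathcal J(p_1)=\int_0^\infty\operatorname{tr}(\Sigma+\sigma^2I_d)^{-1}d\sigma=\frac\pi2\operatorname{tr}\Sigma^{-1/2}.\qquad∎$$

### B.5 Proofs of Theorem 4.2 and the Corollaries

Write $M_2=\mathbb E\|X_1\|^2$, so that $W_2^2(p_1,\gamma)=M_2+d-2\mathcal G(p_1)$.

**Theorem 4.2.** For the Gaussian model, integration by parts gives
$$I(\sigma)=J(p^\sigma)-\frac{2d}{1+\sigma^2}+\frac{M_2+d\sigma^2}{(1+\sigma^2)^2}.$$
By Lemma 3.1,
$$S=\mathcal J(p_1)+\frac\pi4(M_2-3d)=\frac\pi4W_2^2+\mathcal J(p_1)+\frac\pi2\big(\mathcal G(p_1)-2d\big).$$
The distributional Laplacian of $\varphi$ dominates $\operatorname{tr}A$, so $\mathcal G(p_1)\ge\mathbb E\operatorname{tr}A$. Equality holds here for Gaussian data. Now apply Theorem 4.1. ∎

**Corollary 4.1.** Fisher information is convex, so $\mathcal J$ is convex. Hence $\mathcal J(p_1)\le\frac\pi2\int\operatorname{tr}\Sigma^{-1/2}d\nu$, and Theorem 4.1 applies. ∎

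**Corollary 4.2.** The I-MMSE formula [21] and Tonelli's theorem give
$$\mathcal M(p^\sigma)=\int_0^\infty\Big[h\big(p^{\sqrt{\sigma^2+\tau^2}}\big)-h\big(N(0,\tau^2I_d)\big)\Big]d\tau.$$
This is continuous on $[0,\infty)$. By de Bruijn's identity, its derivative for $\sigma>0$ is $\sigma\mathcal J(p^\sigma)$.

The function $\mathcal G(p^\sigma)$ is Lipschitz in $\sigma$. By duality,
$$\mathcal G(p^{\sigma+s})\le\mathbb E_{p^{\sigma+s}}V_\sigma+\mathbb E\varphi_\sigma,$$
with equality at $s=0$. So its upper right Dini derivative is at most $\sigma\mathbb E_{p^\sigma}\Delta V_\sigma=\sigma\mathbb E\operatorname{tr}A_\sigma^{-1}$. Theorem 4.1, applied to $p^\sigma$, shows that the deficit has upper right Dini derivative at most $0$. This derivative is negative unless $p_1$ is Gaussian. The monotonicity claims follow.

We have $0\le h(p^r)-h(N(0,r^2I_d))\le M_2/(2r^2)$, and hence $0\le\mathcal M(p^\sigma)-\frac\pi2d\sigma\le\frac{\pi M_2}{4\sigma}$. Also $d\sigma\le\mathcal G(p^\sigma)\le\sqrt{d(M_2+d\sigma^2)}$. So the deficit tends to zero.

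Finally, for the Gaussian model,
$$D(\tau)=\frac d2\log(1+\tau^{-2})+\frac{M_2-d}{2(1+\tau^2)}-\big[h(p^\tau)-h(N(0,\tau^2I_d))\big].$$
Integrating gives $\epsilon^2=\frac\pi4(M_2+d)-\mathcal M(p_1)$. Subtracting $\frac\pi4W_2^2$ gives the value at $\sigma=0$. ∎
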